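# Offline Preference Data for Online Bandit Learning Compresses to Its Square Root, and No Further

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) usually distills a preference dataset into a reward model and then sets the dataset aside. The warmPref-PS algorithm of Agnihotri, Jain, Ramachandran and Wen instead carries all $N$ offline comparisons into its online, reward-based phase. We determine how much must be carried in their $d$-dimensional linear bandit model. A summary of $\tilde O(d^4\sqrt N/\epsilon^2)$ bits preserves the optimal Bayesian regret up to a factor $1+\epsilon$ and an additive $\epsilon$, for every action set, prior, sampling distribution and rater. The exponent $1/2$ cannot be lowered. On an instance with a standard Gaussian prior in dimension $O(\log T)$, warmPref-PS has polylogarithmic regret over $T$ rounds, while every learner that keeps $N^{1/2-\eta}$ bits has regret $\tilde\Omega(T^{1/3})$. With a discrete prior, keeping $c\sqrt N/\log T$ bits raises the regret from polylogarithmic to $\Omega(\sqrt T)$, the rate with no offline data.

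## 1 Introduction

Generative models are commonly aligned in two stages. Raters first compare pairs of outputs offline, and the model is then tuned online against numerical scores. Agnihotri et al. [1] formalized this as a linear bandit whose learner starts with $N$ preferences from a rater of limited competence. Their algorithm, warmPref-PS, samples from the exact posterior, and its practical version returns to the full dataset in every round. They mention an alternative, which is to fit a reward model and pass on pseudo-rewards, but do not analyze it.

We ask how far their algorithm can be improved in this direction. We allow any summary of the dataset and any online policy, and count only the bits passed from one phase to the other. In the worst case, the answer is $\sqrt N$, up to logarithms and powers of the dimension.

**Relevance to RLHF.** Two neighboring problems suggest that a small reward model should suffice. If the offline data were Gaussian rewards, $O(d^2)$ numbers would be a sufficient statistic. If there were no online feedback, it would suffice to remember one action. Offline preferences followed by online rewards behave differently. The rewards reveal which comparisons matter, and the learner then needs to know whether those comparisons were actually made. A reward model predicts their outcomes but does not record this.

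**Contributions of this paper.** (i) We construct a nearly lossless summary, consisting of a reward model, a gradient and about $\sqrt N$ weighted comparisons (Theorem 4.2). (ii) We show that every polynomially shorter summary can lose a polynomial factor in regret, even with a standard Gaussian prior (Theorem 5.1). (iii) For general priors, we show that a polylogarithmic change in summary size can separate optimal regret from the no-data rate (Theorem 5.2).

**Related work.** The competence model originates with Hao et al. [2]. Recent work on offline-to-online linear bandits [3, 4] uses reward data. Posterior sampling with inexact posteriors or priors is studied in [5, 6], whereas our lower bounds apply to all policies.

For a fixed smooth parametric family, $O(d\log N)$ bits are asymptotically sufficient [7]. Our examples show that no such bound holds uniformly over preference models. The closest work concerns coresets for logistic regression [8, 9]. Munteanu et al. [9] prove that general coresets need nearly linear size, and their upper bounds use a complexity parameter that is infinite for separable data. We obtain a sublinear size for comparisons without such a parameter. Our lower bounds concern expected regret on random data, rather than approximation of a worst-case loss. Memorization is also necessary in the prediction tasks of [10], but there the unknown parameter itself has a long description.

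Our sensitivity lemma is related to the linear bound, in the number of items, on the disagreement coefficient of ranking [11]. It allows noise and does not depend on the number of items. We borrow sensitivity sampling from [12] and a leave-one-out leverage argument from [13]. Inference from a sorted random sample is due to Kane et al. [14]; see also [15]. The counting step in Theorem 5.1 resembles lower bounds for approximate membership [16].

## 2 Preliminaries

The action set $\mathcal A$ consists of $K\ge2$ vectors in the unit ball of $\mathbb R^d$. The environment is $\theta\sim\nu_0$. Playing $A_t$ yields $\langle A_t,\theta\rangle$ plus independent standard Gaussian noise.

The rater has knowledgeability $\lambda\in(0,\infty]$ and deliberateness $\beta\in(0,\infty)$, and holds an estimate $\vartheta\sim\mathcal N(\theta,I_d/\lambda^2)$. The dataset $\mathcal D_0$ contains $N\ge1$ comparisons. In each, actions $a,b$ are drawn independently from $\mu$, and $a$ wins with probability
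$$\psi(\beta\langle a-b,\vartheta\rangle),\qquad \psi(z)=1/(1+e^{-z}).$$
This is the model of [1], where $\nu_0$ is Gaussian. We allow any prior with a second moment, and fix $B\ge1$ with $\mathbb E\|\vartheta\|^2\le B^2$.

**Notion of Regret.** Let $A^\star$ maximize $\langle a,\theta\rangle$, with a fixed rule for ties, and put $r_t=\langle A^\star-A_t,\theta\rangle$. An online policy $\pi$ has regret
$$\mathrm{reg}(\pi,\theta)=\mathbb E\Big[\sum_{t=1}^T r_t\,\Big|\,\theta\Big]\in[0,2T\|\theta\|].$$
A learner chooses $\pi$ after seeing $\mathcal D_0$. Its Bayesian regret $\mathrm{BR}_T$ is the expectation of this quantity, and $\mathrm{BR}^\star_T$ is the infimum over learners. The learner warmPref-PS draws $\hat\theta_t$ from the exact posterior and plays the optimal action for $\hat\theta_t$.

**Definition 2.1.** An *$m$-bit learner* maps $\mathcal D_0$ to a string $S\in\{0,1\}^m$ and runs a policy $\pi_S$. Both stages know $(\mathcal A,\nu_0,\mu,\beta,\lambda,N,T)$, share unlimited randomness and have unlimited computation. The infimum of their Bayesian regrets is $\mathrm{BR}^\star_T(m)$.

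Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences.

## 3 Introducing the Square-Root Summary

For two logits, define the Hellinger distance $h$ by
$$h(z,z')^2=\big(\sqrt{\psi(z)}-\sqrt{\psi(z')}\big)^2+\big(\sqrt{\psi(-z)}-\sqrt{\psi(-z')}\big)^2 .$$
Given parameters $w,w'$, write $z=\beta\langle a-b,w\rangle$ and $z'=\beta\langle a-b,w'\rangle$, ordering the pair so that $z\ge0$. Let $H(w,w')^2=\mathbb E_{a,b\sim\mu}h(z,z')^2$.

The construction uses a finite net $\mathcal W$ of the ball of radius $\rho$, a tolerance $\delta<1/4$ and an oversampling factor $\Lambda$. Appendix A.3 fixes their values, with $\delta$ roughly $d/N$.

1. **Fitting a reward model.** Let $\ell_n$ be the negative log-likelihood of comparison $n$, and let $\mathcal L=\sum_n\ell_n$. Choose $w\in\mathcal W$ to minimize $\mathcal L$. Its plausible alternatives are
$$\mathcal B(w)=\{w'\in\mathcal W:H(w,w')^2\le\delta\}.$$

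2. **Selecting comparisons.** Call a pair *close* if $\psi(-z)>\sqrt\delta$, and *clear* otherwise. Its *sensitivity* is
$$s(a,b)=\max_{w'\in\mathcal B(w)}\begin{cases}\min\{1,(z-z')^2\}&\text{for a close pair},\\ \psi(-z')&\text{for a clear pair}.\end{cases}$$
Keep comparison $n$ independently with probability $q_n$. If the pair is clear and its outcome contradicts $w$, then $q_n=1$. Otherwise $q_n$ is $\min\{1,\Lambda s_n+1/N\}$, rounded up to a power of two.

3. **Constructing a surrogate loss.** Put $G=\sum_{n\text{ close}}\nabla\ell_n(w)$ and
$$g_n(w')=\ell_n(w')-\ell_n(w)-\mathbf 1\{n\text{ close}\}\langle\nabla\ell_n(w),w'-w\rangle .$$
Store $w$, a rounding $\tilde G$ of $G$, and the kept comparisons with their $q_n$. These determine
$$\tilde{\mathcal L}(w')=\langle\tilde G,w'-w\rangle+\sum_{n\text{ kept}}g_n(w')/q_n .$$

4. **Acting online.** Let $[\vartheta]$ be the net point nearest to $\vartheta$. Restrict the prior of $(\theta,\vartheta)$ to $\Theta=\{\|\vartheta\|\le\rho,\ [\vartheta]\in\mathcal B(w)\}$ and reweight it by $e^{-\tilde{\mathcal L}([\vartheta])}$. Run a Bayes-optimal policy for the resulting measure.

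**Remark 3.1.** The construction settles how much information is needed. We make no claim about its running time.

## 4 Analysis of the Square-Root Summary

We first bound the average sensitivity, which controls the size of the summary, and then give the regret guarantee.

### 4.1 Sensitivity of Offline Preference Data

Each plausible alternative disagrees with $w$ on few pairs. Different alternatives can disagree on different pairs, so the average sensitivity could conceivably be of order one. Independence of the two actions rules this out.

**Lemma 4.1.** For every $\mathcal A$, $\mu$, $w\in\mathcal W$ and $\delta\in(0,1/4)$,
$$\mathbb E_{a,b\sim\mu}\,s(a,b)\le Cd\,\ln(2+\beta\rho/\delta)\,\ln(1/\delta)\,\sqrt\delta .$$

*Proof sketch.* A sample of $c/\sqrt\delta$ actions contains only $O(1/\delta)$ pairs, so a fixed alternative usually leaves it nearly sorted. In a nearly sorted list, linearity lets only about $d$ actions jump above the first one. Applying this at every scale of rank handles the clear pairs. Close pairs are handled by leverage scores. Appendices A.1 and A.2 contain the full proof.

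### 4.2 Regret Bound

**Theorem 4.2.** Fix any instance, any horizon $T$ and any $\epsilon\in(0,1]$. Let $L=\ln\big(2dKNTB(1+\beta)/\epsilon\big)$. If $m\ge C\epsilon^{-2}d^4L^6\sqrt N$, then
$$\mathrm{BR}^\star_T(m)\le(1+\epsilon)\,\mathrm{BR}^\star_T+\epsilon .$$

The proof is in Appendix A.3. The comparison holds on each instance separately, so every Bayesian regret guarantee for warmPref-PS transfers to the summary.

## 5 Lower Bounds for Shorter Summaries

In both theorems, $T$ exceeds an absolute constant, $\mu$ has full support, and the rater has any competence with $\beta,\lambda\ge(NT)^{21}$.

**Theorem 5.1 (Gaussian prior).** For every integer $n\ge\log_2T$, there is an instance with $d=n+1$, $\nu_0=\mathcal N(0,I_d)$, $K=2^{n+2}$ and $N=\lceil\frac23 4^n\ln T\rceil$ on which
$$\mathrm{BR}_T(\text{warmPref-PS})\le Cd^4\ln^3T,$$
$$\mathrm{BR}^\star_T(m)\ge c\,T^{1/3}/d^4-1\qquad\text{for all } m\le 2^nT^{-1/3}/64 .$$

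For fixed $\eta\in(0,1/2)$, take $n=\lceil\eta^{-1}\log_2T\rceil$. Then $d=O(\log T)$, and the lower bound covers every $m\le N^{1/2-\eta}$.

In this instance, online rewards quickly identify one of $2^n$ pairs of actions as the best. Deciding within that pair costs about $T^{1/3}$ regret. The offline data settle all but a $T^{-1/3}$ fraction of the pairs, so warmPref-PS rarely pays this cost. A short summary cannot list the unsettled pairs. Its learner must either check the pair online or risk a mistake that lasts for the whole horizon. See Appendix A.5.

**Theorem 5.2 (Discrete prior).** For every integer $n\ge8$, there is an instance with a finitely supported prior, $d\le Cn\ln T$, $\ln K\le Cd$ and $N=\Theta(4^n\ln^2T)$ on which
$$\mathrm{BR}_T(\text{warmPref-PS})\le Cd^3\ln^2T,$$
$$\mathrm{BR}^\star_T(m)\ge c\sqrt T\qquad\text{for all } m\le 2^n/200=\Theta(\sqrt N/\ln T).$$

Here the rater's answers form a codeword. The full dataset distinguishes a negative answer from a question that was never asked, so it acts as an erasure channel. A short summary confuses the two, and the code's rate is too high for the resulting channel. See Appendix A.6.

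With $\beta=\lambda=(NT)^{21}$, both $d$ and $L$ are polylogarithmic in $NT$ on these instances. The size in Theorem 5.2 therefore matches Theorem 4.2 up to logarithms. Its regret is also the largest possible up to logarithms, since ignoring the data gives $\tilde O(d\sqrt T)$ [17].

**Remark 5.3.** The bounds cover reward models, ensembles, Laplace approximations, sufficient statistics of pseudo-rewards and coresets, whenever they fit in $m$ bits. For example, a mean and covariance do not suffice even at $N^{1/3}$ bits per entry.

## 6 Conclusion

In the model of [1], about $\sqrt N$ of the $N$ offline preferences retain essentially all of their value for online learning, and no polynomially shorter representation does so in general. For arbitrary priors, the loss below this threshold can be as large as that from discarding the data. For Gaussian priors we prove a loss of order $T^{1/3}$, and we do not know whether it can reach $\sqrt T$. The best power of $d$ and an efficient implementation also remain open.

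## A Appendix

| Section | Contents |
|---|---|
| A.1, A.2 | The two parts of Lemma 4.1 |
| A.3 | Proof of Theorem 4.2 |
| A.4 | Tools shared by the two examples |
| A.5, A.6 | Proofs of Theorems 5.1 and 5.2 |

### A.1 Understanding Close Pairs

The point $(\sqrt{\psi(z)},\sqrt{\psi(-z)})$ moves along a quarter circle with speed $\frac12\sqrt{\psi'(z)}$. Also, $\psi'\le1/4$, and $\psi'$ changes by at most a factor $e$ on a unit interval. Hence
$$c\,\psi'(z)\min\{1,(z-z')^2\}\le h(z,z')^2\le(z-z')^2/16.\tag{1}$$
For $p=\psi(-z)$ and $p'=\psi(-z')$, the inequality $|\sqrt p-\sqrt{p'}|\le h$ gives
$$p'\le2p+2h^2,\qquad(p-p')^2\le2(p+p')h^2.\tag{2}$$

**Lemma A.1.** $\mathbb E[s\,\mathbf 1\{\text{close}\}]\le Cd\sqrt\delta$.

*Proof.* Let $U=\beta(a-b)\mathbf 1\{\text{close}\}$. Close pairs have $\psi'(z)\ge\sqrt\delta/2$. By (1), every $v\in\mathcal B(w)-w$ satisfies
$$\mathbb E\min\{1,\langle U,v\rangle^2\}\le\gamma:=C\sqrt\delta .$$
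Take independent copies $U_0,\dots,U_k$ with $k=\lfloor1/(2\gamma)\rfloor$. Choose $v\in\mathcal B(w)-w$, depending only on $U_0$, to maximize $\min\{1,\langle U_0,v\rangle^2\}$. Call the maximum $s_0$.

Given $U_0$, Markov's inequality shows that $\sum_{i\ge1}\min\{1,\langle U_i,v\rangle^2\}<1$ with probability at least $1/2$. On this event no term is truncated, so the leverage score of $U_0$ is
$$\sup_{v'}\frac{\langle U_0,v'\rangle^2}{\sum_{i\ge0}\langle U_i,v'\rangle^2}\ge\frac{s_0}2,$$
where $0/0=0$. The $k+1$ leverage scores are exchangeable and sum to at most $d$. Thus $\mathbb Es_0/4\le d/(k+1)\le2d\gamma$. ∎

### A.2 Understanding Clear Pairs

Write $f(a)=\beta\langle a,w\rangle$ and $f'(a)=\beta\langle a,w'\rangle$.

**Lemma A.2.** There are absolute constants $c_1>0$ and $C_1\ge1$ with the following property. Suppose $f(x_0)\ge\dots\ge f(x_j)$, and the sum of $h^2$ over all pairs of these actions is at most $c_1^2$. Put $z_i'=f'(x_{i-1})-f'(x_i)$ and $Y=f'(x_0)-f'(x_j)$. Then $\|z'\|_2\le C_1(Y+1)$.

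*Proof.* By (1) and the monotonicity of $h$ along the circle, we can choose $c_1$ so that $z\ge0$ and $h(z,z')\le c_1$ imply $z'\ge\min\{z,1\}-1/4$. When $z\le1$, they also imply $|z-z'|\le Ch(z,z')$.

Call step $i$ *long* if its margin $z_i=f(x_{i-1})-f(x_i)$ exceeds $1$, and *short* otherwise. Cut each maximal run of short steps into *full pieces* of total margin in $[1,2]$, and at most one remainder of total margin below $1$. Let there be $n_L$ long steps and $n_F$ full pieces. There are at most $n_L+1$ remainders.

The function $f'$ drops by at least $3/4$ across each long step or full piece, and by at least $-1/4$ across each remainder. So $X:=\sum_{\text{long}}z_i'\ge3n_L/4$, and
$$Y\ge X+\tfrac34n_F-\tfrac14(n_L+1)\ge\tfrac23X+\tfrac34n_F-\tfrac14 .$$
Each of $1,X,n_L,n_F$ is therefore at most $C(Y+1)$. Finally,
$$\|z'\|_2\le X+\sum_{\text{short}}z_i+Cc_1\le X+2n_F+n_L+1+Cc_1 .\qquad∎$$

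Choose a step function $a:[0,1)\to\mathcal A$ that maps the uniform distribution to $\mu$ and makes $f(a(r))$ nonincreasing. Abbreviate $f(a(r))$ to $f(r)$, and likewise for $f'$. Put $D_0=d\ln(2+\beta\rho/\delta)$.

**Lemma A.3.** Let $J^-$ and $J$ be consecutive subintervals of $[0,1)$ of length $q$, in that order. Call $t\in J$ *exceptional* if, for some $w'\in\mathcal B(w)$, more than half of the points $t'\in J^-$ satisfy $f'(t)>f'(t')+2$. The exceptional set $E$ has measure at most $CD_0\sqrt\delta$.

*Proof.* Let $k=\lfloor c_1q/(2\sqrt\delta)\rfloor$. Independently and uniformly, draw $t_0$ from $J^-$ and $t,t_1,\dots,t_k$ from $J$. Sort all these points increasingly, and let $x_0,\dots,x_{k+1}$ be their actions. Define
$$u_i=x_{i-1}-x_i,\qquad V_i=(\beta\rho)^{-2}I+\sum_{l\le i}u_lu_l^\top .$$
Call position $i$ *novel* if $\|u_i\|_{V_{i-1}^{-1}}>1/C_1$. Each novel position multiplies the determinant by at least $1+C_1^{-2}$. The total growth is at most $(1+4(k+1)\beta^2\rho^2)^d$, so there are at most $CD_0$ novel positions. By exchangeability, $t$ occupies one with probability at most $CD_0/(k+1)$.

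Now fix $t\in E$ and a witness $w'$. Each pair among $t_0,\dots,t_k$ has $\mathbb Eh^2\le\delta/q^2$, and there are at most $k^2$ pairs. Their sum is therefore at most $c_1^2$ with probability at least $3/4$. With probability at least $1/4$, this holds and also $f'(t)>f'(t_0)+2$.

On that event, the position $i$ of $t$ must be novel. Otherwise, Lemma A.2 applied to $x_0,\dots,x_{i-1}$ would give
$$f'(t)-f'(x_{i-1})\le\frac{\|\beta w'\|_{V_{i-1}}}{C_1}\le\frac{1+C_1(Y+1)}{C_1}\le Y+2,$$
where $Y=f'(t_0)-f'(x_{i-1})$. This contradicts $f'(t)>f'(t_0)+2$. Hence $|E|/(4q)\le CD_0/(k+1)$, which proves the claim. ∎

Negating the parameters gives the mirror statement. If $I^+$ follows $I$ and has the same length, then outside a set of measure $CD_0\sqrt\delta$, each $r\in I$ has the following property. For every $w'\in\mathcal B(w)$, at least half of the points $r'\in I^+$ satisfy $f'(r)\ge f'(r')-2$.

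*Proof of Lemma 4.1.* Let $\Omega=\{(r,t):\psi(f(t)-f(r))\le\sqrt\delta\}$. Clear pairs contribute $2\iint_\Omega s$. The set $\Omega$ is closed under decreasing $r$ and increasing $t$.

Call a dyadic square $I\times J$ *good* if its neighbor $I^+\times J^-$ exists and lies in $\Omega$. A good square itself lies in $\Omega$.

Take a good square of side $q\ge\sqrt\delta$, nonexceptional points $r\in I$ and $t\in J$, and any $w'\in\mathcal B(w)$. The points $(r',t')\in I^+\times J^-$ with
$$f'(r)-f'(t)\ge f'(r')-f'(t')-4$$
have area at least $q^2/4$. One of them has $h^2\le4\delta/q^2$. By (2) and $\psi(z+4)\le e^4\psi(z)$, we obtain $s(r,t)\le C(\sqrt\delta+\delta/q^2)$. Using $s\le1$ at exceptional points gives
$$\iint_{I\times J}s\le C\big(q^2\sqrt\delta+\delta+qD_0\sqrt\delta\big)\le CqD_0\sqrt\delta.\tag{3}$$

At scale $q$, at most $4/q$ squares meet $\Omega$ without being good. To see this, follow a grid diagonal in the direction of increasing $r$ and decreasing $t$. Every square before the last one that meets $\Omega$ lies inside $\Omega$. So only the last two that meet $\Omega$ can fail to be good, and there are fewer than $2/q$ diagonals.

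Consequently, at most $8/q$ good squares of side $q$ have a parent that is not good. By (3), they contribute at most $CD_0\sqrt\delta$ per scale. The unit square is not good. Hence these squares, over the $O(\ln(1/\delta))$ scales $q\ge\sqrt\delta$, cover $\Omega$ except for non-good squares at the finest scale. Those have total area at most $8\sqrt\delta$. Adding Lemma A.1 completes the proof. ∎

### A.3 Regret Analysis of the Summary

Set $\xi=(\epsilon/(5TB))^2$ and $\rho=B/\sqrt\xi$. Let $\mathcal W$ be a net of mesh $\epsilon/(20\beta N)$ with $\ln|\mathcal W|\le CdL$. Put
$$D=\ln(|\mathcal W|^2/\xi)\le CdL,\qquad\delta=16D/N,\qquad\Lambda=C_2D^2/\epsilon^2,$$
where $C_2$ is a large constant. If $\delta\ge1/4$, the whole dataset fits in the budget. So assume $\delta<1/4$.

The event $\|\vartheta\|>\rho$ has probability at most $\xi$. In the first three steps, condition on a value of $\vartheta$ outside it. Since $\mathcal L$ is $2\beta N$-Lipschitz, rounding to the net changes it by at most $\epsilon/10$.

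**The rater is plausible.** For each $v\in\mathcal W$,
$$\mathbb E\,e^{(\mathcal L(\vartheta)-\mathcal L(v))/2}=\big(1-H(v,\vartheta)^2/2\big)^N .$$
The fitted $w$ satisfies $\mathcal L(w)\le\mathcal L(\vartheta)+1$. Markov's inequality and a union bound give $H(w,\vartheta)^2\le\delta/4$, except with probability $|\mathcal W|e^{1/2-2D}\le\xi$. By (1), $H(\vartheta,[\vartheta])\le1/N\le\sqrt\delta/2$. Hence $\vartheta\in\Theta$.

**The surrogate is accurate.** Fix any $w\in\mathcal W$ and $w'\in\mathcal B(w)$, using the same uniform variables to select comparisons for every $w$. Whenever $q_n<1$, we have $s_n\le1/2$, and we claim that
$$|g_n(w')|\le Cs_n,\qquad g_n(w')^2\le Cs_nh_n^2,$$
where $h_n=h(z,z')$ for the $n$th pair.

For a close pair, $|z-z'|<1$. Taylor's theorem and (1) give $0\le g_n\le C\psi'(z)(z-z')^2\le C\min\{s_n,h_n^2\}$.

For a clear pair, the outcome agrees with $w$, so $g_n=\ln\frac{1-p}{1-p'}$ with $p,p'\le s_n$. Thus $|g_n|\le2|p-p'|$, and (2) proves the claim.

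The variables $(\mathbf 1\{n\text{ kept}\}/q_n-1)g_n(w')$ are independent and centered. They are bounded by $C/\Lambda$ and have variance at most $C\delta/\Lambda$. By Bernstein's inequality, their sum exceeds $\epsilon/10$ in absolute value with probability at most $2e^{-c\epsilon^2\Lambda/D}\le2e^{-D}$. A union bound over $(w,w')$ costs $2\xi$.

Round $G$ so that $\|G-\tilde G\|\le\epsilon/(20\rho)$. For the fitted $w$, we then have
$$\big|\tilde{\mathcal L}([v])-\mathcal L(v)+\mathcal L(w)\big|\le0.3\epsilon\qquad\text{for all }v\in\Theta.\tag{4}$$

**The summary is short.** Fix $w$ with $H(w,\vartheta)^2\le\delta$. By (2), a comparison is clear and contradicts $w$ with probability at most $4\sqrt\delta$. By Lemma 4.1, the expected number kept is at most
$$n_0=2N\Lambda\,\mathbb Es+2+4N\sqrt\delta\le C\epsilon^{-2}d^{7/2}L^{9/2}\sqrt N .$$
A Chernoff bound and a union bound over $w$ limit the number kept to $2n_0+D$, except with probability $\xi$. Each kept comparison takes $O(L)$ bits. The vectors $w$ and $\tilde G$ take $O(dL)$ bits, since $\|G\|\le2\beta N$. If the budget is exceeded, the encoder sends an arbitrary string.

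**Regret transfers.** Fix a dataset and sampling variables for which the summary fits and (4) holds. Let $P$ be the true posterior restricted to $\Theta$, without renormalization. By (4), a constant multiple of the surrogate measure has density in $[e^{-0.3\epsilon},e^{0.3\epsilon}]$ with respect to $P$. Regret is nonnegative, so for every policy $\pi$,
$$\int\mathrm{reg}(\pi_S,\theta)\,dP\le e^{0.6\epsilon}\int\mathrm{reg}(\pi,\theta)\,dP .$$
Choose $\pi$ to be optimal for the full dataset and take expectations. The failure events have total probability at most $5\xi$. By Cauchy–Schwarz, they contribute at most $2TB\sqrt{5\xi}\le\epsilon$. Since $e^{0.6\epsilon}\le1+\epsilon$, Theorem 4.2 follows. ∎

### A.4 Constructing the Examples

We first make independently sampled actions pose questions of our choosing. Let $Z=NT$. Take unit vectors $e,g_1,\dots,g_Q$, a point $p_0$ and a scale $\kappa>0$, with $d,Q,1/\kappa\le Z$. Assume
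$$\mathbb E\|\theta\|^2\le d,\qquad\mathbb P(|\langle g,\theta\rangle|\le t)\le2dt\quad\text{for all }t>0,\ g\in\{e,g_1,\dots,g_Q\}.\tag{5}$$
Include in $\mathcal A$ the $2Q$ *probes*
$$p_{j,b}=p_0+\kappa\big((j/Q)\,e+bZ^{-12}g_j\big),\qquad j\in[Q],\ b\in\{0,1\}.$$
Set $\mu=(1-Z^{-6})\,\mathrm{Unif}(\text{probes})+Z^{-6}\,\mathrm{Unif}(\mathcal A)$. The answer to *question* $j$ is the sign of $\langle g_j,\theta\rangle$. A dataset *covers* $j$ if it compares $p_{j,0}$ with $p_{j,1}$.

The *ideal dataset* $\mathcal D^\circ$ has $N$ pairs of independent uniform probes, with the following outcomes:

- Comparing $p_{j,1}$ with $p_{j,0}$ returns the answer to question $j$.
- Comparing $p_{j,b}$ with $p_{j',b'}$, where $j\ne j'$, returns the sign of $(j-j')\langle e,\theta\rangle$.
- Comparing a probe with itself returns a fair coin.

**Lemma A.4.** Let $Z$ be large, $\beta,\lambda\ge Z^{21}$ and $\phi=e^{-N/(2Q^2)}$.

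(a) The datasets can be coupled so that $\mathbb P(\mathcal D_0\ne\mathcal D^\circ)\le Z^{-4}$.

(b) For each $t$, with probability at least $1-2Z^{-4}$, the vectors $\theta$ and $\hat\theta_t$ agree on all questions covered by $\mathcal D_0$.

(c) In $\mathcal D^\circ$, any $i$ given questions are all uncovered with probability at most $\phi^i$. The coverage indicators are independent of $\theta$, and their joint law is within total variation $1/(2Q)$ of independent $\mathrm{Bernoulli}(1-\phi)$ variables.

*Proof.* By (5) and Markov's inequality, all of the following hold except with probability $O(Z^{-5})$:

- only probes are drawn;
- $\|\theta\|\le Z^3$ and $\|\vartheta-\theta\|\le Z^{-7}/2$;
- $|\langle g,\theta\rangle|\ge Z^{-7}$ for each of the $Q+1$ directions.

For $j\ne j'$, the $e$-term of the rater's score difference then has magnitude at least $\kappa Z^{-8}/2$, and the other terms total at most $4\kappa Z^{-9}$. For the two probes of one question, the difference has magnitude at least $\kappa Z^{-19}/2$. So every comparison of distinct probes has a logit of the ideal sign and of magnitude at least $Z/2$. Some outcome deviates with probability at most $Ne^{-Z/2}$. This proves (a).

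Part (b) follows because $(\hat\theta_t,\mathcal D_0)$ has the same law as $(\theta,\mathcal D_0)$.

For (c), one comparison covers a given question with probability $1/(2Q^2)$, and $(1-i/(2Q^2))^N\le\phi^i$. The number of covering comparisons is $\mathrm{Bin}(N,1/(2Q))$, and each covers an independent uniform question. The laws $\mathrm{Bin}(N,p)$ and $\mathrm{Poisson}(Np)$ are within total variation $p$ [19]. A Poisson number of covering comparisons makes the indicators independent. ∎

The next lemma symmetrizes the confidence-set analysis of posterior sampling [18].

**Lemma A.5.** Suppose $\theta\sim\mathcal N(0,I_d)$, or $\|\theta\|^2\le d$ almost surely. Let $\Gamma=\Gamma(\theta,\mathcal D_0)>0$ satisfy $\mathbb P(A_t\ne A^\star,\ r_t<\Gamma)\le T^{-2}$ for each $t$ under warmPref-PS. Then, for $T\ge3$,
$$\mathrm{BR}_T(\text{warmPref-PS})\le Cd^2\ln^2T\,\big(1+\mathbb E\min\{1/\Gamma,\sqrt T\}\big).$$

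*Proof.* Let $V_t=I+\sum_{i<t}A_iA_i^\top$, and let $\bar\theta_t$ be the ridge estimate from the online rewards. We use two results of [17, Theorem 2 and Lemma 11]. First, with probability at least $1-T^{-2}$,
$$\|\theta-\bar\theta_t\|_{V_t}\le\|\theta\|+\sqrt{4\ln T+d\ln(1+T)}.$$
Second, $W_t=\|A_t\|_{V_t^{-1}}$ always satisfies $\sum_tW_t^2\le2d\ln(1+T)$.

Given the past, $\theta$ and $\hat\theta_t$ are independent and identically distributed. Hence $\|\theta-\hat\theta_t\|_{V_t}\le\varrho:=C\sqrt{d\ln T}$, except with probability $4T^{-2}$.

The quantity $X_t=\langle A^\star-A_t,\theta-\hat\theta_t\rangle$ is symmetric in the two parameters. It satisfies $X_t\ge r_t$ and $\mathbb EX_t=2\mathbb Er_t$. By symmetry,
$$\mathbb Er_t\le\mathbb E\big[X_t\,\mathbf 1\{W_t\ge\|A^\star\|_{V_t^{-1}}\}\big].$$
Outside the two failure events, the integrand is either zero or lies in $[\Gamma,2\varrho W_t]$. It is then at most $\min\{4\varrho^2W_t^2/\Gamma,\ 2\varrho W_t\}$. On every sample path, these bounds sum to at most $Cd^2\ln^2T\min\{1/\Gamma,\sqrt T\}$.

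Since $\mathbb EX_t^2\le16d$, Cauchy–Schwarz bounds the total contribution of the failure events by $C\sqrt d$. ∎

### A.5 Understanding the Gaussian Example

**The instance.** Let $M=2^n$, $\Delta=T^{-1/3}$ and $\theta=(x,z)\sim\mathcal N(0,I_{n+1})$. For $v\in\{\pm1\}^n$ and $b\in\{0,1\}$, define the *main action* $a_{v,b}$ by
$$\langle a_{v,b},\theta\rangle=\langle v,x\rangle/n+b\Delta G_v,\qquad G_v=\langle v,x\rangle/n-z .$$
There are $Q=M$ questions, asking for the signs of the $G_v$. Take $e=(0,1)$, $p_0=(0,-\Delta/2)$ and $\kappa=\Delta/(8n)$. Condition (5) holds, all actions lie in the unit ball, and $\Delta/2\le\phi\le\Delta$.

The convex hull of the main actions contains the box $[-1/n,1/n]^n\times[-\Delta,0]$. The probes lie in its interior, so they are almost surely suboptimal. The optimal action has $v^\star=\mathrm{sign}(x)$ and $b^\star=\mathbf 1\{G_{v^\star}>0\}$. Its *sibling* $a_{v^\star,1-b^\star}$ has gap $\Gamma_1=\Delta|G_{v^\star}|$. Every other main action has gap at least $\Gamma_0=2\min_i|x_i|/n$.

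**Regret of warmPref-PS.** Set $\Gamma=\Gamma_0$ if $v^\star$ is covered, and $\Gamma=\min\{\Gamma_0,\Gamma_1\}$ otherwise. Playing the sibling means that $\theta$ and $\hat\theta_t$ disagree on question $v^\star$. So Lemma A.4(b) verifies the hypothesis of Lemma A.5.

We have $\mathbb P(\Gamma_0\le t)\le n^2t$ and $\mathbb P(\Gamma_1\le t)\le t/\Delta$. Integrating these bounds and using Lemma A.4(a) and (c),
$$\mathbb E\min\{1/\Gamma,\sqrt T\}\le C(n^2+\phi/\Delta)\ln T\le Cd^2\ln T .$$
This proves the upper bound in Theorem 5.1.

**A dilemma for every policy.** Let $\mathcal X=\{x:\min_i|x_i|\ge1/n,\ \|x\|_1\le8n\}$. This set is invariant under sign changes. A union bound and Markov's inequality give $\mathbb P(x\in\mathcal X)\ge1/10$. For $x\in\mathcal X$ and $y\in[n^{-2},2n^{-2})$, put
$$\theta^\pm=(x,\ \|x\|_1/n\mp y).$$
Both have $0<z<9$. Under $\theta^-$, all answers are negative. Under $\theta^+$, only the answer to $v^\star$ is positive, since $G_v\le G_{v^\star}-2/n^2$ for $v\ne v^\star$.

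Let $\alpha=T^{1/3}/(8n^2)$. We claim that every online policy satisfies
$$\mathrm{reg}(\pi,\theta^-)\ge\alpha\qquad\text{or}\qquad\mathrm{reg}(\pi,\theta^+)\ge\alpha/\phi.\tag{6}$$

Put $\gamma=\Delta y$, so that $\alpha\le\min\{1/(16\gamma),T\gamma/8\}$. Under $\theta^-$, every action other than $a_{v^\star,0}$ has gap at least $\gamma$. This includes the probes, whose means are at most $\|x\|_1/(2n)$. The action $a_{v^\star,0}$ has the same mean in both environments, and all other means change by at most $2\gamma$.

Let $\tau$ count the plays of these other actions, and suppose the first alternative in (6) fails. Then $\mathbb E^-\tau\le\alpha/\gamma\le T/8$. The KL divergence from the history under $\theta^-$ to that under $\theta^+$ is at most $2\gamma^2\mathbb E^-\tau\le1/8$. Pinsker's inequality gives $\mathbb E^+\tau\le T/8+T/4$. Therefore $\mathrm{reg}(\pi,\theta^+)\ge T\gamma/2\ge\alpha/\phi$, proving (6).

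**Counting summaries.** Replacing $\mathcal D_0$ by $\mathcal D^\circ$ changes a learner's Bayesian regret by at most $2T\sqrt d\,Z^{-2}\le1$. Make this replacement and fix the shared randomness.

Let $\Pi_v$ be the law of $(x,y)$, where $x$ is conditioned on $\mathcal X$ and on $\mathrm{sign}(x)=v$, and $y$ is uniform. The density of $z$ is bounded below on $(0,9)$. So the prior dominates $c/(n^2M)$ times the sum, over $v$ and both signs, of the laws of $\theta^\pm$ under $\Pi_v$.

For a string $S$, let $W_S$ be the set of $v$ for which $\pi_S$ satisfies the second alternative of (6) with $\Pi_v$-probability at least $1/2$. For every other $v$, it satisfies the first with probability at least $1/2$.

Condition on the sampled pairs and the fair coins, and let $U$ be the set of uncovered questions. Every $\theta^-$, and every $\theta^+$ with $v^\star\in U$, produces the same ideal dataset and hence the same $S$. The conditional regret is therefore at least
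$$\frac{c\,\alpha}{n^2M}\Big(M-|W_S|+\frac{|W_S\cap U|}{\phi}\Big).\tag{7}$$

Under independent coverage, a fixed set $W$ with $|W|\ge M/2$ has $|W\cap U|<\phi M/4$ with probability at most $e^{-\phi M/16}$. There are at most $2^m$ sets $W_S$, and $m\le\phi M/32$. By a union bound and Lemma A.4(c), with probability at least $1/2$ the parenthesis in (7) is at least $M/4$ for every $S$. The regret is thus at least $c\alpha/n^2\ge cT^{1/3}/d^4$. ∎

### A.6 Understanding the Discrete Example

**The instance.** Let $M=2^n$, $s=5\lceil8\log_2T\rceil$ and $k=2s/5$. For a uniformly random matrix $F\in\mathbb F_2^{s\times k}$ and $u\ne0$, we have $\mathbb E\,2^{-|Fu|}=(3/4)^s$, where $|\cdot|$ is Hamming weight. So we can fix $F$ with
$$\sum_{u\ne0}2^{-|Fu|}\le2^k(3/4)^s\le2^{-0.015s}\le T^{-1/2}.\tag{8}$$

Draw $x_1,\dots,x_s\in\{\pm1\}^n$ and a message $w\in\{\pm1\}^k$ independently and uniformly. Identifying signs with bits, let $y=Fw\in\{0,1\}^s$. Set
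$$\theta=(x_1,\dots,x_s,y,w,1),\qquad d=sn+s+k+1 .$$
The main actions are indexed by $v\in\{\pm1\}^{sn}$ and $u\in\{\pm1\}^k$, and have means
$$\frac{\langle v,x\rangle}d+\frac{\langle u,w\rangle}{k\sqrt T}.$$

There are $Q=sM$ questions. For $i\in[s]$ and $v\in\{\pm1\}^n$, question $(i,v)$ asks for the sign of
$$\langle v,x_i\rangle+2y_i-n-1 .$$
This is a nonzero integer, and it is positive exactly when $v=x_i$ and $y_i=1$. Its coefficient vector has norm at most $2d$.

Let $e$ be the last coordinate vector, $p_0=-e/2$, $\kappa=1/8$ and $N=\lceil2Q^2\ln2\rceil$. Then (5) holds, all actions lie in the unit ball, and $0.499\le\phi\le1/2$. Every probe has gap at least $1/4$.

**Regret of warmPref-PS.** Call $(x,\mathcal D_0)$ *decodable* if the coordinates $i$ for which $(i,x_i)$ is covered distinguish all codewords. By (8) and Lemma A.4, this fails with probability at most $T^{-1/2}+Z^{-4}$.

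In the decodable case set $\Gamma=2/d$. Otherwise let $\Gamma$ be the smallest positive gap. A posterior sample with the wrong $x$ has gap at least $2/d$. In the decodable case, a sample with the right $x$ and the wrong message disagrees with $\theta$ on a covered question. Lemmas A.4(b) and A.5 now give regret at most $Cd^3\ln^2T$.

**Information in a short summary.** Replace the data by $\mathcal D^\circ$, and then replace its coverage by independent $\mathrm{Bernoulli}(1-\phi)$ indicators $c_{i,v}$. The total variation cost is at most $Z^{-4}+1/(2Q)$. Define
$$O_i=y_i\,c_{i,x_i},\qquad V_i=\big((c_{i,v})_v,\ O_i,\ O_ix_i\big),\qquad P=(O_i,\,O_ix_i)_{i\le s}.$$
Thus $P$ lists the positive answers, and $V_i$ is everything the encoder learns about row $i$. The ideal dataset can be generated from $V_1,\dots,V_s$ and independent randomness. Fix that randomness and the learner's, so that $S$ is a function of the $V_i$. Measuring information in bits,
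$$I(w;x,P,S)=I(w;P,S)+I(w;x\mid P,S).\tag{9}$$

*First term.* Given $w$, the $V_i$ are independent, and the law of $V_i$ depends only on $y_i$. So the first term is at most $\sum_iI(y_i;V_i)$. Each $y_i$ is constant or uniform. With $h_2$ denoting binary entropy,
$$I(y_i;O_i)\le h_2\big((1-\phi)/2\big)-h_2(\phi)/2\le0.32 .$$

If $O_i=1$, then $y_i$ is determined. If $O_i=0$, the row has its product law when $y_i=0$. When $y_i=1$, its density with respect to that law is the number of zeros divided by $\phi M$. The $\chi^2$-divergence is $(1-\phi)/(\phi M)$, so $I(y_i;V_i\mid O_i)\le2/M$. The first term of (9) is therefore at most $s(0.32+2/M)$.

*Second term.* Given $(P,w)$, the blocks $x_i$ with $O_i=0$ are independent and uniform. Hence the entropy of $x$ given $(P,S)$ is at most its entropy given $(P,w)$, and
$$I(w;x\mid P,S)\le I(x;S\mid P,w)=\sum_iI(x_i;S\mid P,w,x_{<i}).$$
Fix the conditioning values in term $i$. The term vanishes unless $y_i=1$ and $O_i=0$. In that case $x_i$ is uniform, and row $i$ has its product law conditioned on $c_{i,x_i}=0$. The other rows are independent of this pair. So $S$ is obtained from row $i$ through a fixed channel with at most $2^m$ outputs.

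Let $\mathbb Q$ be the law obtained by feeding an unconditioned product row into that channel. The term is at most
$$\frac1M\sum_v\mathrm{KL}\big(\mathbb Q_{S\mid c_{i,v}=0}\,\big\|\,\mathbb Q_S\big)\le\frac1{\phi M}\sum_vI_{\mathbb Q}(c_{i,v};S)\le\frac m{\phi M}\le\frac{3m}M .$$
The second inequality uses independence of the indicators under $\mathbb Q$.

**From information to regret.** Every action's mean is within $T^{-1/2}$ of a function of that action and $x$. Given $x$, each online reward therefore adds at most $1/(2T)$ nats of information about $w$. All $T$ rewards together add less than one bit.

For $m\le M/200$, the total information about $w$ in $(x,P,S)$ and the online history is at most
$$s\big(0.32+(3m+2)/M\big)+1\le0.36s=0.9k .$$

Let $u_t$ be the message part of $A_t$, defined as a fixed vector when $A_t$ is a probe. Let $\bar p_t$ be the expected fraction of coordinates in which $u_t$ differs from $w$. Fano's inequality in each coordinate and concavity give $k\,h_2(\bar p_t)\ge0.1k$. Hence $\bar p_t\ge0.01$. After undoing the total variation replacement, $\bar p_t\ge0.005$.

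Each wrong coordinate costs $2/(k\sqrt T)$, and a probe costs at least $1/4\ge2/\sqrt T$. Thus $\mathbb Er_t\ge0.01/\sqrt T$ in every round, and $\mathrm{BR}^\star_T(m)\ge0.01\sqrt T$. ∎
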